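# How Softly Must Human Power Be Maximized: Stability Bounds, Worst-Case Examples, and Behavioral Consequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Heitzig and Potham propose that an AI agent should softly maximize a discounted long-term aggregate of human power. We ask how strongly it can maximize before arbitrarily remote details of its world model decide what it does now. For fixed normative parameters and a large bound $N$ on the number of goals per human, the worst-case answer is of order $1/\log N$. Below one constant multiple of this value, a bounded lookahead approximates the metrics and the policy in every world model. Above another, worlds with a single rational human make the defining equations evaluate arbitrary Boolean circuits, and estimating human power to within one bit can require reading a constant fraction of all states. We find the exact constant in the limit of an impatient agent. For such an agent and large $N$, stability in all worlds is costly: a goal with capability $C$ under uniformly random behavior gets capability at most $C^{3/5}$. With Heitzig and Potham's trajectory goals, no positive degree of maximization is stable.

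## 1 Introduction

An AI system that keeps humans able to reach many goals need not know which goal they hold. Heitzig and Potham [2026] turn this idea into an objective. They derive a metric $L$ of long-term human power, largely from axioms, and let a robot choose actions by a softmax in $L$. The axioms leave the degree of maximization $\beta_r$ open. The authors keep it finite partly as a protection against model error, and they plan algorithms that estimate the metrics in world models too large for backward induction.

Both aims call for a property that discounting seems to guarantee: the remote parts of the model should matter little. However, human power now depends on what the robot will do later, and that depends on human power still later. A perturbation can be passed backwards along this chain and amplified. We determine how large $\beta_r$ can be before this happens.

**Related work** In ordinary discounted Markov decision processes, planning at one state has a cost independent of the number of states [Kearns *et al.*, 2002], also with entropy regularization [Grill *et al.*, 2019]. For the power objective, Heitzig and Potham [2025] observed that their update operator is not a contraction, and used a softmax to limit error propagation. They gave no threshold. Ruiz-Serra *et al.* [2026] relate individual power to information-theoretic quantities, with the robot's policy held fixed.

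The feedback we study is a form of time inconsistency [Strotz, 1955]. Bayraktar *et al.* [2023] study regularized equilibria of time-inconsistent problems, and Wu [2026] studies their sensitivity. In performative reinforcement learning, retraining converges once the regularization exceeds a bound that grows with the number of states [Mandal *et al.*, 2023]. Wang [2026] gives thresholds for affine logit equations. These works concern other equations.

We borrow several ideas. Boltzmann backups are known to be able to expand errors [Asadi and Littman, 2017]. Gates have been built inside discounted games with several strategic players [Jin *et al.*, 2022; Daskalakis *et al.*, 2023]. The coincidence of a threshold for decay of influence with one for tractability comes from spin systems [Weitz, 2006; Sly, 2010]. Our stability proof combines a contraction argument in the style of Dobrushin [1968] with the exponential bound of Hoeffding [1963].

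**Contribution** First, we prove that the largest $\beta_r$ that is stable in all worlds with at most $N$ goals per human is $\Theta(1/\log N)$ as $N\to\infty$. This holds for every admissible choice of the normative parameters. The examples that establish the limit also apply to other decision rules that reliably pick a much better action.

Second, we identify the leading constant as the robot's discount factor tends to zero. For other discount factors, our two bounds differ by a factor that depends on the parameters but not on $N$.

Third, we derive consequences for the robot's behavior, for its usefulness, and for scalable estimation. At the parameter values of the experiment in Heitzig and Potham [2025], $10^4$ goals suffice for instability.

Section 2 states the bounds, Section 3 their consequences, and Section 4 concludes. Proofs are collected in Appendix A.

## 2 Stable and Unstable Degrees of Maximization

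**Framework** We use the setting of Heitzig and Potham [2026]. A ***world model*** is a finite acyclic stochastic game form with root $s_0$, terminal states $\mathcal S^\top$, a robot $r$, and $n$ humans. Each human $h$ has an indexed family $\mathcal G_h$ of at most $N$ ***goals***, which are sets of states that together cover the state space. The humans' goal-conditioned policies are given. In Eqn. (1), $h$ follows the policy for goal $g$. All other human policies are averaged over goals in each state.

The ***normative parameters*** are $\gamma_h,\gamma_r\in(0,1)$, $\zeta>1$, and $\xi,\eta,\rho>0$. We put $\alpha=\xi\eta\rho$. It is convenient to write the defining equations without logarithms:

$$
\begin{aligned}
C_h^g(s)&=1_{s\in g}+1_{s\notin g\cup\mathcal S^\top}\,\gamma_h\,\mathbb E\,C_h^g(s'), &&(1)\\
X_h(s)&=\textstyle\sum_{g\in\mathcal G_h}C_h^g(s)^\zeta, &&(2)\\
c(s)&=\textstyle\big(\frac1n\sum_h X_h(s)^{-\xi}\big)^\eta, &&(3)\\
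U(s)&=\textstyle\mathbb E\big[\big(\sum_{t\ge0}\gamma_r^t\,c(s_t)\big)^\rho\ \big|\ \text{start in }s\big], &&(4)\\
\pi_r(s)(a)&\propto U(s,a)^{-\beta_r},\qquad U(s,a)=\mathbb E[U(s')\mid s,a]. &&(5)
\end{aligned}
$$

The sum in (4) stops at the terminal state. Here $C_h^g$ is the goal-attainment ***capability***, $I_h=\log_2X_h$ is ***individual power***, and $L=-\log_2U-\eta\rho\log_2n$ is ***long-term power***. An action's value in bits is $Q_r(s,a)=-\log_2U(s,a)$, up to the same constant. For $\beta_r=\infty$, the robot takes an action of largest value. Coverage gives

$$1\le X_h\le N,\qquad N^{-\alpha}\le U\le\bar U:=(1-\gamma_r)^{-\rho}.\tag{6}$$

**Task** The *local data* of a state are its goal memberships, action sets, human policies, and transition probabilities. Two models *agree to depth $H$* if all states within $H$ steps of $s_0$ have the same local data. We want to know which $\beta_r$ satisfy the following desideratum, for given $N$ and normative parameters.

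**(S)** Stability: For every $\varepsilon>0$ there is an $H$ such that, in any two models that agree to depth $H$, the values of $L(s_0)$, $I_h(s_0)$, and $\pi_r(s_0)(a)$ differ by at most $\varepsilon$.

Our examples violate (S) in a strong form.

**(U)** Universality: There are constants $K,L^*,I^*$ with the following property. For every Boolean circuit $f$ of two-input NOR gates, with $w$ inputs and gates in total, there are one-human models $\Gamma_x$, one for each input vector $x$, such that:

1. They share a set of at most $Kw$ states, each with at most $K$ successors, and differ only in transition probabilities.
2. The transitions of a state depend on at most one bit $x_i$. If they depend on $x_i$, the state is at least as far from $s_0$ as input $i$ is from the circuit's output.
3. If $f(x)=1$, then $L(s_0)\ge L^*+1$ and $I_h(s_0)\ge I^*+1$. Otherwise $L(s_0)\le L^*-1$ and $I_h(s_0)\le I^*-1$.

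A long chain of negations shows that (U) excludes (S).

### 2.1 Stability under Very Soft Maximization

**The effect of a small change of policy** Put
$$\phi_p(t)=\ln(1-p+pe^t)-pt.$$
For $\gamma\in(0,1)$, let $\theta(\gamma)$ be the unique positive solution of
$$\max_{p\in[0,1]}\phi_p(\theta)=\ln(1/\gamma).$$
Since $\phi_p(t)\le t^2/8$ [Hoeffding, 1963] and $\phi_{1/2}(t)=\ln\cosh(t/2)$,
$$\sqrt{8\ln(1/\gamma)}\le\theta(\gamma)\le2\operatorname{arcosh}(1/\gamma).$$
For instance, $\theta(0.99)\approx0.284$.

Call two robot policies with positive probabilities ***$D$-close*** at $s$ if the numbers $\ln\big(\pi^1(s)(a)/\pi^0(s)(a)\big)$ lie in an interval of length $D$.

**Proposition 1.** *If two robot policies are $D$-close at every state, then the capabilities $C^0,C^1$ that they induce for any human, goal, and state satisfy*
$$C^1\le(C^0)^{\exp(-D/\theta(\gamma_h))}.$$

So a small change of policy moves $\ln C$ by an amount at most proportional to $\ln(1/C)$. Goals with $C^\zeta$ far below $1/N$ hardly affect $X_h$. This is why $\ln N$ governs the feedback.

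**Closing the loop** Put $\omega=\gamma_r^{\min\{1,\rho\}/2}$ and $B=\max\{1,\rho(1-\gamma_r)^{1-\rho}\}/(1-\omega)$. Define the ***gain***

$$\kappa=\frac{2\beta_r\,\alpha\ln N}{\theta(\gamma_h)}+\frac{2\beta_r(\alpha\ln N+\ln B)}{\theta(\omega)}.\tag{7}$$

**Proposition 2.** *If $\kappa<1$, then (S) holds with $H=O(\log^2(1/\varepsilon))$ as $\varepsilon\to0$. The implied constant depends only on $N$, $\beta_r$, and the normative parameters. If $\rho=1$ and $\beta_r\le1$, the second summand of (7) may be dropped.*

The bound does not depend on the numbers of states, actions, or humans, or on how the humans behave.

### 2.2 Instability of Decisive Robots

One might hope to do better by replacing (5) with another ***decision rule***, that is, another map from the action values $Q_r(s,\cdot)$ to action probabilities. We impose only two conditions, both on states with exactly two actions.

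**(R1)** Monotonicity: An action of strictly larger value has probability at least $1/2$.

**(R2)** Decisiveness at $\Delta$ bits: An action whose value is larger by at least $\Delta$ has probability at least $7/8$.

Rule (5) satisfies both with $\Delta=3/\beta_r$, and with every $\Delta>0$ if $\beta_r=\infty$.

**Proposition 3.** *For all normative parameters there are $\delta>0$ and $N_0$ such that, for $N\ge N_0$, every rule satisfying (R1) and (R2) with $\Delta\le\delta\log_2N$ satisfies (U). In particular, this holds for rule (5) whenever $\beta_r\ge3/(\delta\log_2N)$.*

*In the models $\Gamma_x$, the goals partition the state space, and the human acts at most once and optimally. If $f(x)=1$, then $I_h(s_0)$ and $L(s_0)$ are at least $\delta\log_2N$. Otherwise $I_h(s_0)\le1$ and $L(s_0)\le\alpha$.*

In each gate, the robot can lead the human toward a large menu, or divert to an earlier gate. It diverts when the earlier gate offers high power. Seen from the entrance of the new gate, the anticipated diversion makes the menu nearly unreachable. Thus high power later causes low power earlier.

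**Trajectory goals** Heitzig and Potham [2026, Appendix E.2] suggest avoiding the choice of $\mathcal G_h$ by treating every finite continuation of the trajectory as a goal. For one human, this replaces (1) and (2) by

$$X_h(s)=1+\gamma_h^\zeta\sum_{s'}\Pr(s'\mid s,\pi_h(s,s'),\pi_r)^\zeta\,X_h(s'),\tag{8}$$

where $\pi_h(s,s')$ is how the human acts when aiming for $s'$. There is then no bound $N$, and the threshold is zero.

**Corollary 3.1.** *With trajectory goals, every rule satisfying (R1) and (R2) for some finite $\Delta$ satisfies (U). This includes rule (5) for every $\beta_r>0$. The models need at most $\max\{3,\lfloor\gamma_h^{-\zeta}\rfloor+1\}$ successors per state.*

### 2.3 The Exact Constant for an Impatient Robot

A second construction makes the first summand of (7) asymptotically tight.

**Proposition 4.** *Fix $\gamma_h,\zeta,\xi,\eta,\rho$, and $\lambda>1$. There is $\gamma_0>0$ such that, for every $\gamma_r\le\gamma_0$ and all sufficiently large $N$, rule (5) satisfies (U) whenever*
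$$\beta_r\ge\lambda\,\frac{\theta(\gamma_h)}{2\alpha\ln N}.$$

**Corollary 4.1.** *Let $\beta^*(N)$ be the supremum of the values of $\beta_r$ that satisfy (S). For all normative parameters, $\beta^*(N)=\Theta(1/\ln N)$ as $N\to\infty$. Moreover,*
$$\lim_{\gamma_r\to0}\liminf_{N\to\infty}\beta^*(N)\ln N=\lim_{\gamma_r\to0}\limsup_{N\to\infty}\beta^*(N)\ln N=\frac{\theta(\gamma_h)}{2\xi\eta\rho}.$$

In this limit, stronger aversion to inequality or uncertainty lowers the threshold, while the reliability preference $\zeta$ has no effect on it.

## 3 Behavioral and Computational Consequences

**Acting on remote details** Above the threshold, one distant entry of the world model can reverse the robot's first decision and remove almost all of the human's power in the next state.

**Proposition 5.** *Under the assumptions of Proposition 3, for every $H$ there are two models that agree to depth $H$ and differ in the transitions of a single state, with the following properties. At the root, the robot chooses between states $v$ and $v'$. In the first model it chooses $v$ with probability at least $7/8$, and*
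$$I_h(v)\ge\delta\log_2N,\qquad I_h(v')\le1.$$
*In the second model, $v$ and $v'$ exchange roles. Under a uniformly random robot, the human would have at least $\delta\log_2N$ bits in both states of both models.*

**Estimating power in large worlds** Suppose an algorithm learns about the model through queries, each of which returns the exact local data of one state.

**Proposition 6.** *If (S) holds and states have at most $d\ge2$ successors, then $d^{H+1}$ queries determine $L(s_0)$, $I_h(s_0)$, and $\pi_r(s_0)$ to within $\varepsilon$, whatever the size of the model.*

*If (U) holds, then any algorithm that estimates $L(s_0)$ or $I_h(s_0)$ with error below one bit, with probability at least $2/3$, needs $\Omega(|\mathcal S|)$ queries in the worst case. This is so even with a bounded number of successors per state.*

In the second regime, no general method reads asymptotically fewer states than full backward induction.

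**Remaining stable but helping little** One could respond by keeping $\beta_r$ below the threshold. An advantage of one bit then changes the robot's odds by a factor of only $1+O(1/\log N)$. For an impatient robot we can be more specific.

**Proposition 7.** *Fix $\gamma_h,\zeta,\xi,\eta,\rho$. Let $\gamma_r$ be sufficiently small, and then $N$ sufficiently large. If $\beta_r$ satisfies (S), then in every model with at most $N$ goals per human,*
$$\frac{\pi_r(s)(a)}{\pi_r(s)(a')}\le e^{0.51\,\theta(\gamma_h)}\qquad\text{and}\qquad C_h^g(s)\le\big(C_{h,\mathrm{unif}}^g(s)\big)^{3/5},$$
*where $C_{h,\mathrm{unif}}^g$ is the capability under a uniformly random robot.*

With $\gamma_h=0.99$, such a robot never gives either of two actions more than 54% probability, whatever is at stake. A goal with capability $10^{-5}$ under random behavior gets at most $10^{-3}$.

**Using published parameter values** Instability needs neither an impatient robot nor an astronomical number of goals. The following values are those of the experiment in Heitzig and Potham [2025], whose objective corresponds to $\rho=1$.

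**Proposition 8.** *Let $\gamma_h=\gamma_r=0.99$, $\zeta=2$, $\xi=\rho=1$, $\eta=1.1$, and $\beta_r=5$. Then (U) holds with $N=10^4$, with $I_h(s_0)>3.9$ if $f(x)=1$ and $I_h(s_0)<0.5$ otherwise.*

For the same normative parameters and $N$, Proposition 2 guarantees stability for $\beta_r\le0.013$.

## 4 Conclusion

Discounting and soft maximization together do not make the power-maximizing robot insensitive to the remote future. A guarantee for all worlds with $N$ goals requires a degree of maximization of order at most $1/\log N$, and with trajectory goals there is no such guarantee for any $\beta_r>0$.

These are worst-case results. They do not show that natural environments contain our gates. They show that a guarantee of robustness or scalable estimation for a decisive robot with many goals needs further assumptions about the environment.

The difficulty comes from choosing each action anew by the power of its successor states. For a fixed policy and bounded $N$, the metrics are insensitive to remote changes. So is the best value a robot can secure by binding itself to a policy at the root (Appendix A.1). This gives a further reason to study commitment, which our examples do not offer the robot.

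We have not determined the leading constant of $\beta^*(N)$ for a fixed $\gamma_r>0$. The case $\gamma_r=\gamma_h$ seems the most relevant one left open.

## References

- K. Asadi and M. L. Littman. An alternative softmax operator for reinforcement learning. *ICML*, 2017.
- E. Bayraktar, Y.-J. Huang, Z. Wang, and Z. Zhou. Relaxed equilibria for time-inconsistent Markov decision processes. arXiv:2307.04227, 2023.
- C. Daskalakis, N. Golowich, and K. Zhang. The complexity of Markov equilibrium in stochastic games. *COLT*, 2023.
- R. L. Dobrushin. The description of a random field by means of conditional probabilities and conditions of its regularity. *Theory Probab. Appl.* 13, 1968.
- J.-B. Grill, O. Darwiche Domingues, P. Ménard, R. Munos, and M. Valko. Planning in entropy-regularized Markov decision processes and games. *NeurIPS*, 2019.
- J. Heitzig and R. Potham. Model-based soft maximization of suitable metrics of long-term human power. arXiv:2508.00159, 2025.
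- J. Heitzig and R. Potham. A fair objective for human-empowerment-preserving AI: Desiderata, design, and likely behavioral consequences. arXiv:2608.08240, 2026.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
- Y. Jin, V. Muthukumar, and A. Sidford. The complexity of infinite-horizon general-sum stochastic games. arXiv:2204.04186, 2022.
- M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49, 2002.
- D. Mandal, S. Triantafyllou, and G. Radanovic. Performative reinforcement learning. *ICML*, 2023.
- J. Ruiz-Serra, T. Gavenčiak, and J. Heitzig. Goal revelation as a bridge between information-theoretic empowerment and capability-based human power. arXiv:2611.07247, 2026.
- A. Sly. Computational transition at the uniqueness threshold. *FOCS*, 2010.
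- R. H. Strotz. Myopia and inconsistency in dynamic utility maximization. *Rev. Econ. Stud.* 23, 1955.
- T. Wang. Sharp spectral thresholds for logit fixed points. arXiv:2605.15651, 2026.
- D. Weitz. Counting independent sets up to the tree threshold. *STOC*, 2006.
- C.-H. Wu. Feedback cycles in exploratory equilibria. arXiv:2607.18128, 2026.

# Technical Appendix

## A Proofs and Related Notes

We write $\beta=\beta_r$ throughout.

### A.1 Stability under Very Soft Maximization

**Lemma 1.** *Fix a starting state, the human policies, $\gamma\in(0,1)$, and an integer $m$. Let $\pi^0,\pi^1$ be $D$-close at all states reachable in fewer than $m$ steps, and put $\pi^u\propto(\pi^0)^{1-u}(\pi^1)^u$ for $u\in[0,1]$. For $0\le t\le m$, let $F_t\ge0$ be a function of the trajectory up to time $t$ that vanishes after termination. Assume that $\sum_t\gamma^{-t}F_t\le1$ on every trajectory. Then $V(u)=\mathbb E_{\pi^u}\sum_tF_t$ either vanishes identically or satisfies*
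$$|(\ln V)'|\le\frac{D}{\theta(\gamma)}\ln\frac1V.$$

*Proof.* All $\pi^u$ have the same support, so we may assume $V>0$ everywhere. We may also assume $D>0$. Fix $u$, write $\theta=\theta(\gamma)$, and put
$$M_t=\sum_{i<t}\partial_u\ln\pi^u(s_i)(a_i),$$
with zero increments after termination. Differentiating the trajectory probabilities gives $V'=\mathbb E\sum_tF_tM_t$.

Fix a sign $\pm$. Given the past, an increment $Y$ of $\pm M_t/D$ has mean zero and takes values in an interval $[-p,1-p]$ with $p\in[0,1]$. By convexity,
$$\mathbb Ee^{\theta Y}\le(1-p)e^{-p\theta}+pe^{(1-p)\theta}=e^{\phi_p(\theta)}\le1/\gamma.$$
So $W_t=\gamma^te^{\pm\theta M_t/D}$ is a nonnegative supermartingale with $W_0=1$.

Put $w_t=\gamma^{-t}F_t$. The process $\sum_{i<t}w_iW_i+(1-\sum_{i<t}w_i)W_t$ has increments $(1-\sum_{i\le t}w_i)(W_{t+1}-W_t)$, so it is also a supermartingale. Hence $\mathbb E\sum_tw_tW_t\le1$. Jensen's inequality with weights $F_t/V$ now gives
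$$\exp\Big(\pm\frac{\theta V'}{DV}\Big)\le\frac1V\,\mathbb E\sum_tF_te^{\pm\theta M_t/D}=\frac1V\,\mathbb E\sum_tw_tW_t\le\frac1V.\qquad\square$$

*Proof of Proposition 1.* Let $F_t=\gamma_h^t$ if the goal is first reached at time $t$, and $F_t=0$ otherwise. Lemma 1 shows that $\ell=\ln(1/V)$ satisfies $\ell'\ge-D\ell/\theta(\gamma_h)$, unless $V\equiv0$. So $\ell(1)\ge e^{-D/\theta(\gamma_h)}\ell(0)$. $\square$

*Proof of Proposition 2.* Mark two models that agree to depth $H$ by superscripts $0$ and $1$. For $j\le H$, let $S_j$ be the set of states within $j$ steps of the root, and put
$$e_j=\max_{s\in S_j}|\ln U^1(s)-\ln U^0(s)|.$$
By (6), $e_j\le\ln(N^\alpha\bar U)$. We show that, for $m\ge1$ and $j+2m\le H$,

$$e_j\le\kappa\,e_{j+2m}+\tau_m,\tag{9}$$

where $\tau_m$ decays exponentially in $m$ and does not depend on the models.

*From policies to individual power.* By (5), the two robot policies are $D$-close on $S_{j+2m-1}$ with $D=2\beta e_{j+2m}$. For $s\in S_{j+m}$, let $\tilde C^g$ be the capability that counts only attainment within $m$ steps. Put $x_g=(\tilde C^g)^\zeta$ and $\tilde X=\sum_gx_g$. Under any policy,
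$$1\le\tilde X\le X_h\le\tilde X+N\zeta\gamma_h^m.$$
Along the interpolation $\pi^u$, Lemma 1 and Jensen's inequality give
$$|(\ln\tilde X)'|\le\frac D{\theta(\gamma_h)}\sum_{g:\,x_g>0}\frac{x_g}{\tilde X}\ln\frac1{x_g}\le\frac D{\theta(\gamma_h)}\ln\frac N{\tilde X}\le\frac{D\ln N}{\theta(\gamma_h)}.$$
Therefore, on $S_{j+m}$,

$$|\ln X_h^1-\ln X_h^0|\le\chi:=\frac{D\ln N}{\theta(\gamma_h)}+N\zeta\gamma_h^m,\qquad|\ln c^1-\ln c^0|\le\xi\eta\chi.\tag{10}$$

*From individual to long-term power.* Start in $s\in S_j$, and put $Z_t=\sum_{i\le t}\gamma_r^ic(s_i)$ and $Z_{-1}=0$. Subadditivity (for $\rho\le1$) or the mean value theorem (for $\rho\ge1$) gives
$$0\le Z_t^\rho-Z_{t-1}^\rho\le B(1-\omega)\omega^{2t}.$$
We compare $\ln U^0(s)$ and $\ln U^1(s)$ in three steps.

- Replacing $U$ by $\mathbb EZ_m^\rho\ge N^{-\alpha}$ lowers each logarithm by at most $BN^\alpha\omega^m$.
- Replacing $c^0$ by $c^1$ changes $\ln\mathbb EZ_m^\rho$ by at most $\alpha\chi$, by (10).
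- Replacing one policy by the other changes it by at most $D\ln(BN^\alpha)/\theta(\omega)$. This is Lemma 1 with $\gamma=\omega$ and $F_t=(Z_t^\rho-Z_{t-1}^\rho)/B$, for which $V\ge N^{-\alpha}/B$.

Adding these gives (9) with $\tau_m=\alpha\zeta N\gamma_h^m+BN^\alpha\omega^m$.

*The case $\rho=1$, $\beta\le1$.* At nonterminal states,
$$U(s)=c(s)+\gamma_r\frac{\sum_aU(s,a)^{1-\beta}}{\sum_aU(s,a)^{-\beta}}.$$
The fraction is homogeneous of degree one and nondecreasing in each $U(s,a)$. Put $R_i=\max_{S_i}U^1/U^0$ and $w=(1-\gamma_r)N^{-\alpha}$. Then $c/U\ge w$ and $R_i\le1/w$. For $s\in S_i$ with $i<j+m$,
$$U^1(s)\le e^{\alpha\chi}c^0(s)+R_{i+1}\big(U^0(s)-c^0(s)\big).$$
Hence $(R_i-e^{\alpha\chi})_+\le(1-w)(R_{i+1}-e^{\alpha\chi})_+$, and so $\ln R_j\le\alpha\chi+(1-w)^m/w$. By symmetry between the models, (9) holds with only the first summand of (7).

*Iteration.* With $H=2m(J+1)$, Eqn. (9) gives
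$$e_{2m}\le\kappa^J\ln(N^\alpha\bar U)+\frac{\tau_m}{1-\kappa}.$$
This bounds the difference in $L(s_0)$ directly, in $\pi_r(s_0)$ by (5), and in $I_h(s_0)$ by (10) with $j=0$. It suffices to take $m$ and $J$ of order $\log(1/\varepsilon)$. $\square$

Note that if the same policy is used on $S_{2m}$ in both models, only the truncation errors remain, and $e_0\le\alpha\zeta N\gamma_h^m+BN^\alpha\omega^m$. A policy can be copied on $S_{2m}$ from either model to the other. So the same bound applies to the smallest value of $\ln U(s_0)$ over all policies, as claimed in Section 4.

### A.2 Instability of Decisive Robots

**Menu worlds** From now on, $\gamma=\gamma_h$. All our examples have one human, a terminal state $\bot$, and a *menu* state $\mu$. The human acts only at $\mu$, by choosing one of $N-1$ further terminal states. Each of these is a singleton goal, which the human chooses when pursuing it. The last goal consists of all other states.

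Let $y(s)$ be the discounted probability of reaching $\mu$ from $s$. It is the sum, over all paths from $s$ to $\mu$, of the path's *weight*, which is its probability times $\gamma^{\text{length}}$. With $k=(N-1)\gamma^\zeta$, every state other than the menu's outcomes has

$$X_h(s)=1+k\,y(s)^\zeta.\tag{11}$$

Also $c=X_h^{-\xi\eta}$, $L=-\log_2U$, and $U(\bot)=1$.

*Proof of Proposition 3.* Let $y_*(s)$ be the largest weight of a single path from $s$ to $\mu$, and put $A=1/(1-\gamma^\zeta)$. Until the last step, we use (11) only through

$$1+k\,y_*(s)^\zeta\le X_h(s)\le A+k\,y(s)^\zeta.\tag{12}$$

*Constants.* Put $u_0=(A+1)^{-\alpha}$. Choose $p\in(0,1/2]$ with $p\bar U<u_0/2$, and an integer $m_0\ge1$ with $\bar U(2\gamma_r^{m_0})^\rho\le u_0/2$. Put $b=(\gamma p)^2/8$. These do not depend on $N$. Define $q$ and the integers $\ell,m$ by
$$k(2q^2)^\zeta=1,\qquad bq<b^\ell\le q,\qquad m=\Big\lfloor\frac{\ell\ln2}{2\ln(1/\gamma)}\Big\rfloor.$$
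Then $\ell,m=\Theta(\ln N)$ and $\gamma^m\ge2^{-\ell/2}$. Take $N$ large enough that $q\le1/2$ and $m\ge m_0$.

*Construction.* A *corridor* is a deterministic path of $m$ states, the first of which is its *head*. Each input and each gate of the circuit gets a corridor.

- For an input, the last corridor state moves to $\mu$ with probability $q(2b)^\ell$ if the bit is $1$, and $q^2$ if it is $0$. Otherwise it moves to $\bot$.
- A reference state $\flat$ is the head of a corridor like that of an input with bit $1$, but with only $m_0$ states.
- For a gate, the last corridor state moves to a state $r_{2\ell}$ with probability $q$, and otherwise to $\bot$. At each of $r_{2\ell},\dots,r_1$, the robot has two actions. *Go* leads from $r_j$ to $r_{j-1}$ with probability $p$, where $r_0=\mu$, and otherwise to $\flat$. *Divert* leads to the head of the gate's first argument if $j\le\ell$, and of its second argument if $j>\ell$.

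The root is the head of the output gate. The model is acyclic, and every corridor state has $y\le q$.

*Open and closed corridors.* Call a corridor *closed* if $y\le2q^2$ on all its states. Then (12) gives $X_h\le A+1$, so $U\ge u_0$ at its head.

Call it *open* if $y_*\ge\gamma^mq(2b)^\ell$ on all its states. This bound is at least $2^{\ell/2}bq^2$, so $X_h\ge X_1:=(b\,2^{\ell/2-1})^\zeta$ along the corridor. As $c\le1$ everywhere, the head has
$$U\le\bar U\,(X_1^{-\xi\eta}+\gamma_r^m)^\rho.$$
Since $\ell,m=\Theta(\ln N)$, there is $\delta>0$ such that, for large $N$, an open head has $X_h\ge N^{2\delta}$ and $U\le N^{-2\delta}$.

The same estimate with $m_0$ states gives $U(\flat)\le u_0/2$ for large $N$. From $\flat$, the state $\bot$ is reached at time $m_0$ with probability at least $1/2$, so $U(\flat)\ge\gamma_r^{\rho m_0}/2$. Hence, for large $N$,

$$N^{-\delta}\le\tfrac14\gamma_r^{\rho m_0}\le U(r_j,\text{go})<u_0.\tag{13}$$

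*Each gate computes NOR.* An input corridor is open for bit $1$ and closed for bit $0$. Consider a gate whose arguments are each open or closed. By (13) and (R1), the robot goes with probability at least $1/2$ where diverting would lead to a closed head. By (13) and (R2), it goes with probability at most $1/8$ where diverting would lead to an open head.

If both arguments are closed, the path $r_{2\ell},\dots,r_0$ has weight at least $(\gamma p/2)^{2\ell}=(2b)^\ell$. So the gate is open.

If some argument is open, this path has weight at most $(\gamma p)^{2\ell}8^{-\ell}=b^\ell\le q$. Every other path from $r_{2\ell}$ to $\mu$ leaves the gate through the head of a corridor, so their total weight is at most $q$. Thus $y(r_{2\ell})\le2q$, and the gate is closed.

By induction, the root is open if $f(x)=1$ and closed otherwise. In the closed case, (11) gives $X_h\le2$, so $I_h\le1$ and $L\le\alpha$. For large $N$, the gaps exceed two bits. The other requirements of (U) hold by construction. $\square$

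*Proof of Corollary 3.1.* Put $d=\lfloor\gamma^{-\zeta}\rfloor+1$. Replace the menu by a $d$-ary tree of depth $j$ with root $\mu$, in which the human picks each successor. By (8), $X_h(\mu)=\sum_{i=0}^j(d\gamma^\zeta)^i$, which tends to infinity with $j$. Define real numbers $k$ and $N$ by $X_h(\mu)=1+k$ and $k=(N-1)\gamma^\zeta$.

Outside the tree, the human has no choices. Unrolling (8) up to $\mu$ writes $X_h(s)$ as a sum of two terms. The first is the sum of the $\zeta$-th powers of the weights of all paths from $s$ that do not continue beyond $\mu$. It lies in $[1,A]$, because the probabilities of the paths of each length sum to at most one. The second is $k$ times the corresponding sum over paths ending at $\mu$, and it lies in $[ky_*^\zeta,ky^\zeta]$.

So (12) holds, as does $c\le1$. For large $j$, the preceding proof applies. The closed case now gives $I_h\le\log_2(A+1)$ and $L\le\alpha\log_2(A+1)$. $\square$

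### A.3 The Exact Constant for an Impatient Robot

*Proof of Proposition 4.* Write $\theta=\theta(\gamma)$. We prove (U) for all sufficiently small $\beta$, using menu worlds with
$$N'=\lfloor e^{\lambda\theta/(2\alpha\beta)}\rfloor$$
goals. This suffices. If $\lambda\theta/(2\alpha\ln N)\le\beta\le3/(\delta\log_2N)$, then $N'\le N$, and $\beta$ is small when $N$ is large. Larger $\beta$ are covered by Proposition 3.

*Constants.* Choose $G\in(1,\min\{\lambda,2\})$ and $\vartheta\in(\theta,\lambda\theta/G)$. As $\vartheta>\theta$, there is a rational $p=n_1/(n_1+n_2)\in(0,1)$ with $\phi_p(\vartheta)>\ln(1/\gamma)$. Define $\epsilon\in(0,1/2)$, $R$, and $T$ by
$$\gamma(1-2\epsilon)=e^{-\phi_p(\vartheta)},\qquad R=\frac G{2\alpha\zeta\beta},\qquad T=\Big\lceil\frac{2R}{\phi_p'(\vartheta)}\Big\rceil.$$

We next choose a large $M\ge1$, then $Y_0$ and $\gamma_0$ depending on $M$, and finally take $\beta$ small. A term $O(1)$ is bounded independently of $M$, $Y_0$, $\gamma_r$, $\beta$, and the circuit. In particular, $\beta T=O(1)$.

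Put $k=(N'-1)\gamma^\zeta$ and $Y=k^{1/\zeta}y$, so that $X_h=1+Y^\zeta$. For $\gamma_r\le1/2$,

$$c(s)^\rho\le U(s)\le(c(s)+2\gamma_r)^\rho.\tag{14}$$

We can therefore choose $Y_0\ge1+e^{4M/(\alpha\zeta)}$ and $\gamma_0\le1/2$ such that, for $\gamma_r\le\gamma_0$, we have $(2\gamma_r)^\rho\le e^{-M}$ and

$$Y(s)\ge\gamma\epsilon Y_0/2\quad\Longrightarrow\quad U(s)\le\epsilon e^{-M}.\tag{15}$$

Let $\flat$ now be a state that moves to $\mu$ or $\bot$, with probabilities such that $Y(\flat)=Y_0$. This is possible for small $\beta$, since $k\to\infty$.

Define the *signal* of a state as $z(s)=-\ln(U(s)+e^{-M})$. By (14),

$$z(s)=\min\{M,\alpha\ln X_h(s)\}+O(1).\tag{16}$$

For large $M$, any two signals differ by at most $2M$.

*An amplifier.* Let $v,v'$ be states with $Y\le Y_0$, and let $b\in\{\frac14,\frac12,\frac34\}$. We build a state $w=\mathrm{Amp}(v,v',b)$ with $Y(w)\le Y_0$ and

$$z(w)=\operatorname{clip}\big(bM+\tfrac G2\sigma\big)+O(1),\qquad\sigma=z(v)-z(v'),\tag{17}$$

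where clip denotes projection onto $[0,M]$.

The amplifier contains a walk that starts at position $0$ and has steps $1-p$ (up) and $-p$ (down). Its states record the time, which is less than $T$, and the position, which is less than $R$. In each walk state, the robot has $n_1$ identical up actions and $n_2$ identical down actions. An action leads

- with probability $\epsilon$ to $v$ if it is an up action, and to $v'$ if it is a down action;
- with probability $\epsilon e^{-M}$ to $\bot$;
- with probability $\epsilon(1-e^{-M})$ to $\flat$;
- with probability $1-2\epsilon$ to the corresponding step of the walk.

A step that reaches a position of at least $R$ leads to $\mu$. Any other $T$-th step leads to $\flat$. The state $w$ enters the walk with a probability $q$ fixed below, and otherwise moves to $\bot$.

Call a path from the start of the walk *direct* if it reaches $\mu$ by walk steps alone. Let $y_0$ be the total weight of the direct paths under the uniform policy, which goes up with probability $p$.

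For real $t$, let $\mathbb E_t$ refer to a free walk $(x_i)$ whose odds of going up are $e^tp/(1-p)$. A step of size $j$ has likelihood ratio $e^{tj-\phi_p(t)}$ relative to $t=0$. Let $\tau$ be the first time at which $x_\tau\ge R$. Then
$$y_0=\mathbb E_0\big[e^{-\tau\phi_p(\vartheta)};\,\tau\le T\big]=\mathbb E_\vartheta\big[e^{-\vartheta x_\tau};\,\tau\le T\big]\ge\tfrac12e^{-\vartheta(R+1)}.$$
The last step holds for small $\beta$ by Chebyshev's inequality, since under $\mathbb E_\vartheta$ the position $x_T$ has mean $T\phi_p'(\vartheta)\ge2R$ and variance at most $T/4$. It follows that
$$\ln(k^{1/\zeta}y_0)\ge\frac{\lambda\theta-G\vartheta}{2\alpha\zeta\beta}-O(1)\to\infty\qquad(\beta\to0).$$
Define $q$ by $\gamma qk^{1/\zeta}y_0=e^{bM/(\alpha\zeta)}$. For small $\beta$, we have $q\le1/Y_0$.

*The robot's actual policy.* Every walk state moves to $\flat$ with probability at least $\epsilon/2$. So (15) applies to all walk states, as well as to $\flat$ and $\mu$. Therefore, in every walk state $s$,
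$$\epsilon e^{-z(v)}\le U(s,\text{up})\le2\epsilon e^{-z(v)},\qquad\epsilon e^{-z(v')}\le U(s,\text{down})\le2\epsilon e^{-z(v')}.$$
By (5), the odds of going up are $e^{t_s}p/(1-p)$, where $|t_s-\beta\sigma|\le\beta\ln2$.

A direct path has at most $T$ steps, whose sizes $j_s$ sum to a number in $[R,R+1)$. Recall that $|\sigma|\le2M$ and $0\le\phi_p(t)\le t^2/8$. Once $\beta M^2\le1$, the path's log-likelihood ratio relative to the uniform policy is
$$\sum_s\big(t_sj_s-\phi_p(t_s)\big)=\beta\sigma R+O(\beta M+\beta T+\beta^2M^2T)=\frac{G\sigma}{2\alpha\zeta}+O(1).$$
So the direct paths contribute
$$\exp\Big(\frac{bM+G\sigma/2}{\alpha\zeta}+O(1)\Big)$$
to $Y(w)$. For large $M$, this is at most $e^{4M/(\alpha\zeta)}$. All other paths to $\mu$ leave the walk through $v$, $v'$, or $\flat$, and together contribute at most $qY_0\le1$. Hence $Y(w)\le Y_0$ and
$$\alpha\ln X_h(w)=\max\{0,bM+G\sigma/2\}+O(1).$$
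With (16), this proves (17).

*From amplifiers to gates.* Put $\bar z=z/M$ and $\nu=(G-1)/24$. Take $M$ so large that all $O(1)$ errors in signals are at most $\nu M$. A pair $(v^+,v^-)$ *encodes* a bit $x$ if $\bar z(v^+)$ is within $\nu$ of $x$ and $\bar z(v^-)$ is within $\nu$ of $1-x$.

For an input bit, let one state of the pair move surely to $\flat$ and the other to $\bot$. Both have $Y\le Y_0$. By (15) and (16), their signals are $M+O(1)$ and $O(1)$, as required.

Let $(u^+,u^-)$ and $(v^+,v^-)$ encode $x$ and $x'$. Put
$$w^+=\mathrm{Amp}(u^-,v^+,\tfrac14),\qquad w^-=\mathrm{Amp}(v^+,u^-,\tfrac34).$$
If $x=x'=0$, then (17) gives $\bar z(w^+)\ge\frac34-3\nu$ and $\bar z(w^-)\le\frac14+3\nu$. Otherwise the same bounds hold with $w^+$ and $w^-$ exchanged. So the *margin* $\bar z(w^+)-\bar z(w^-)$ is positive exactly when $\mathrm{NOR}(x,x')=1$, and its absolute value $a$ is at least $1/4$.

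Now repeatedly replace the pair by
$$\big(\mathrm{Amp}(w^+,w^-,\tfrac12),\ \mathrm{Amp}(w^-,w^+,\tfrac12)\big).$$
Each round keeps the sign of the margin and turns $a$ into at least $\min\{1,Ga\}-2\nu$. While $Ga<1$, this increases $a$ by at least $(G-1)/6$. Once $Ga\ge1$, the next pair encodes the bit. So do all later pairs, because $G(1-2\nu)\ge1$. Thus $\lceil6/(G-1)\rceil+1$ rounds complete a NOR gate, whose size does not depend on the circuit.

Let $s_0$ be the first state of the output pair. By the definition of $z$ and by (16), both $-\ln U(s_0)$ and $\alpha\ln X_h(s_0)$ are at least $(1-\nu)M-O(1)$ if $f(x)=1$, and at most $\nu M+O(1)$ otherwise. For large $M$, this gives (U). $\square$

*Proof of Corollary 4.1.* Proposition 2 gives
$$\liminf_{N\to\infty}\beta^*(N)\ln N\ge\frac1{2\alpha}\Big(\frac1{\theta(\gamma_h)}+\frac1{\theta(\omega)}\Big)^{-1},$$
and $\theta(\omega)\to\infty$ as $\gamma_r\to0$. Propositions 3 and 4 give the upper bounds, since (U) excludes (S). $\square$

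### A.4 Behavioral and Computational Consequences

*Proof of Proposition 5.* Apply the construction of Proposition 3 to a chain of $H+2$ negations $\mathrm{NOR}(x,x)$ of one input bit. Add a root whose two actions lead to the heads $v,v'$ of the last two gates. One of these is open and the other closed, and flipping the input exchanges them. Their values of $U$ differ by a factor of at least $u_0N^{2\delta}\ge N^\delta$, so (R2) applies at the root. Under the uniform policy, every path $r_{2\ell},\dots,r_0$ has weight $(2b)^\ell$, so every gate is open. $\square$

*Proof of Proposition 6.* For the first claim, query all states within $H$ steps of the root. Make their remaining successors terminal, and put each of these into one goal of every human. The resulting model agrees with the true one to depth $H$. Solve it by backward induction.

For the second claim, apply (U) to the parity of $w$ bits, which needs $O(w)$ NOR gates. Comparing an estimate with $L^*$ or $I^*$ reveals the parity, and each query reveals at most one bit. On a uniformly random input, an algorithm that makes fewer than $w$ queries is therefore right with probability at most $1/2$. Finally, $w=\Omega(|\mathcal S|)$. $\square$

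*Proof of Proposition 7.* Proposition 4 with $\lambda=1.01$ shows that $\beta<0.505\,\theta(\gamma_h)/(\alpha\ln N)$. By (5) and (6), the log-odds between two actions are at most $\beta\ln(N^\alpha\bar U)$. For large $N$, this is at most $D=0.51\,\theta(\gamma_h)$. So the policy is $D$-close to the uniform one. Apply Proposition 1 and note that $e^{-0.51}>3/5$. $\square$

*Proof of Proposition 8.* We use a menu world with $N=10^4$, so $9800\le k\le9801$. Each gate has a corridor of 20 states. The last one moves to a state $r$ with probability $0.1$, and otherwise to $\bot$.

At $r$, the robot has three actions. Two of them divert to the heads of the gate's arguments. The third, *go*, leads with probability $1/2$ to $\mu$, and otherwise to a dead end, which is a path of ten states whose last state is terminal. For an input, $r$ has a single action. It acts like *go* if the bit is $1$, and leads surely to the dead end if the bit is $0$.

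By induction, $y(r)\le1/2$, and $y\le0.05$ at every head. Also,
$$U(r,\text{go})=\tfrac12\big((1+k)^{-1.1}+0.99\big)+\tfrac12\sum_{t<10}0.99^t\in[5.27,5.28],$$
and $\sum_{t<20}0.99^t\in[18.2,18.21]$.

We show by induction that a head has $U\le2.5$ and $X_h\ge15$ if its Boolean value is $1$, and $U\ge12$ and $X_h\le1.39$ if its value is $0$.

If some argument has value $1$, the robot goes with probability at most $(2.5/5.27)^5<0.025$. So $y(r)\le0.0625$, and $y\le0.00625$ along the corridor. There $X_h\le1.39$ and $c\ge0.69$. The head has $U\ge0.69\cdot18.2>12$.

If both arguments have value $0$, the robot goes with probability at least $1/(1+2(5.28/12)^5)>0.96$. So $y\ge0.99^{21}\cdot0.048>0.038$ along the corridor. There $X_h\ge15$ and $c\le0.051$. An action $a$ with $U(r,a)=t\,U(r,\text{go})$ has probability at most $t^{-5}$, and $(t-1)t^{-5}\le0.082$ for $t\ge1$. Therefore $U(r)\le1+5.28(1+2\cdot0.082)<7.2$. The head has
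$$U\le0.051\cdot18.21+0.99^{20}(0.9+0.72)<2.5.$$

The same bounds on $y(r)$ and $U(r)$ cover the inputs. The gap in $L$ is at least $\log_2(12/2.5)>2$, and $\log_215>3.9$ while $\log_21.39<0.5$. $\square$
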